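\documentclass[10pt,conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Universal Approximation on Non-Convex Unbounded Domains:\\ A Criterion Based on Operator Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow logistic networks are dense in $L^2$ of a strip, but none except zero is integrable on a half-plane. We determine what happens on unbounded domains of arbitrary shape and dimension, provided that the directions at infinity form a connected set and that an arbitrarily small conical margin is added. The networks are dense if and only if the domain lies in a double cone and contains no operator line. An operator line is the set traced by the joint spectrum of commuting self-adjoint pencils $A_j+tB_j$, and a straight line is the scalar case. The criterion is the same for all $1\le p<\infty$ and for the logistic, ReLU and other standard activations. It also locates the points at which approximation fails. Operators cannot be replaced by matrices: on a certain polygonal domain in the plane, approximation fails and every obstruction is infinite-dimensional.
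\end{abstract}

\section{Introduction}
The pricing of options by neural networks goes back to Hutchinson, Lo and Poggio \cite{HLP}. Inputs such as moneyness have no upper bound, and their extreme values matter in practice. Qu and Wang \cite{QW} therefore measured the error on the entire domain. They took the time value of a call as the target and proved that shallow logistic networks are dense in $L^2(\RR\times[0,1])$. In \cite{WQ} they showed that the half-plane behaves in the opposite way, and they left the case of cones open. The question behind these results is which property of an unbounded domain decides whether universal approximation holds on it.

Let $n\ge2$ and $1\le p<\infty$. Write $\mathcal S_n(\phi)$ for the linear span of the neurons $\phi(\langle w,x\rangle+\theta)$ with $w\in\RR^n$ and $\theta\in\RR$. We assume throughout:
\begin{itemize}
\item[(A1)] $\phi$ is continuous and $\phi(s)=O(|s|^{\kappa})$ as $|s|\to\infty$, for some $\kappa\ge0$;
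\item[(A2)] some $\psi\in\mathcal S_1(\phi)$ decays faster than every power and has $\int\psi=1$.
\end{itemize}
A multiple of the first difference of $\phi$ serves as $\psi$ for the logistic function and $\tanh$. The second difference does so for ReLU, leaky ReLU, ELU, softplus, GELU and SiLU. A measurable set $\Omega$ is \emph{universal} if $\mathcal S_n(\phi)\cap L^p(\Omega)$ is dense in $L^p(\Omega)$. Measurable subsets of a universal set are universal.

For a closed unbounded $K\subset\RR^n$ and $0<\eps<1$, the closed set
\[
K_\eps=\{x+z:\ x\in K,\ |z|\le\eps(1+|x|)\}
\]
allows a relative error $\eps$ in the input. We call $K$ \emph{stably universal} if $K_\eps$ is universal for some $\eps$.

The \emph{horizon} of $K$ is the set of limits of $x/|x|$ as $x\to\infty$ in $K$, with opposite directions identified. It is connected for strips, for convex cones and for double cones, and it does not change when $K$ is modified in a bounded region. A weight $w$ is \emph{proper} if it is orthogonal to no direction in the horizon. Given a proper weight, we use linear coordinates $x=(t,y)\in\RR\times\RR^m$, where $t=\langle w,x\rangle$ and $m=n-1$. By compactness of the horizon,
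\begin{equation}\label{cone}
K\subset\{(t,y):\ |y|\le C(1+|t|)\}
\end{equation}
for some $C>0$. The same holds for $K_\eps$ with a larger $C$, uniformly for small $\eps$. In these coordinates we identify the direction $(1,\beta)$ with its slope $\beta\in\RR^m$.

Let $A_1,B_1,\dots,A_m,B_m$ be bounded self-adjoint operators on a nonzero complex Hilbert space. Suppose that for each real $t$ the operators $Y_j(t)=A_j+tB_j$ commute with one another. We call
\begin{equation}\label{opline}
\Lambda=\{(t,y):\ y\in\spec Y(t)\}
\end{equation}
an \emph{operator line}, where $\spec$ is the joint spectrum. Its \emph{dimension} is that of the Hilbert space. We do not ask $Y(t)$ and $Y(t')$ to commute, so in the plane $A$ and $B$ are arbitrary. Dimension one gives straight lines, and dimension two already gives hyperbolas.

Our main result, Theorem \ref{main}, is the following.
\begin{quote}
\emph{A closed set with connected horizon is stably universal if and only if it has a proper weight and contains no operator line.}
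\end{quote}
No convexity or regularity is assumed. The proof rests on a structure theorem that needs neither the margin nor connectedness: in a double cone, the support of any nonzero function orthogonal to the networks \emph{is} an operator line.

The two hypotheses cannot simply be dropped. The strip of \cite{QW} contains lines and is universal for $p=2$, although none of its conical widenings is. A hyperbola is stably universal, and its horizon has two points. We do not classify the sets that are universal but not stably so. For a disconnected horizon we obtain an exact criterion only when the weights are restricted to a cone.

Section \ref{related} reviews earlier work, and Section \ref{example} illustrates the criterion. Section \ref{boundary} shows that operator lines obstruct approximation. Section \ref{uat} proves that nothing else does and returns to the time value. Section \ref{dimension} shows that operator lines of every dimension, finite or infinite, are needed.

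\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Notations}
\centering
\begin{tabular}{ll}
$\mathcal S_n(\phi)$ & Shallow networks on $\RR^n$\\
$\kappa,\psi$ & See (A1) and (A2)\\
$p'$ & Exponent conjugate to $p$\\
$K_\eps$ & Conical widening of $K$\\
$(t,y)$ & Coordinates in $\RR\times\RR^m$, see (\ref{cone})\\
$Y(t),\Lambda$ & Pencil and its operator line, see (\ref{opline})\\
$\nu_t$ & Spectral measure of $Y(t)$, see (\ref{nu})\\
$\zeta,\eta,\mathcal A$ & Cayley coordinates and their algebra, see (\ref{cayley})\\
$\Delta_eF$ & $F(\cdot+e)-F$\\
$g$ & Normalized Black--Scholes time value
\end{tabular}
\end{table}

\section{Related work}\label{related}
On compact sets, density of shallow networks was proved for sigmoidal activations by Cybenko \cite{Cybenko} and for non-polynomial ones by Leshno et al.\ \cite{LLPS}. Hornik \cite{Hornik} treated finite measures on $\RR^n$, and van Nuland \cite{vN} treated uniform approximation of $C_0(\RR^n)$. The shape of the domain plays no role in these theorems. For Lebesgue measure, the closest works are \cite{QW,WQ}. They give density on $\RR\times[0,1]^{m}$ for $2\le p<\infty$ and the negative result on the half-plane. We know of no earlier criterion for domains of general shape.

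By duality, our problem is a uniqueness problem for the Radon transform with a limited range of directions. Uniqueness theorems for supports in a pointed cone are given by Boman and Lindskog \cite{BL}. Differentiating in the slope, as we do in Theorem \ref{support}, is a device of Strichartz \cite{Strichartz}. In the plane the problem is close to that of describing the supports of pluriharmonic measures on the torus. Bergqvist \cite{Bergqvist} found necessary conditions there, and one of them is of the same type as condition (c) of Theorem \ref{main}.

Several tools come from operator theory. Lemma \ref{projection} is a form of spectral averaging \cite{Simon}. Lemma \ref{wold} adapts the model of Berger, Coburn and Lebow for commuting isometries \cite{BCL}; Agler and McCarthy \cite{AM} used a related construction to represent algebraic curves in the bidisk. By the theorem of Helton and Vinnikov \cite{HV,LPR}, the finite-dimensional operator lines in the plane are the real algebraic curves that are hyperbolic with respect to the vertical direction. Corollary \ref{lines} parallels the theorem of Alexander and Wermer on hulls with convex fibers \cite{AW}. Section \ref{dimension} uses the isometries of Cuntz \cite{Cuntz}.

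\section{An example with three walls}\label{example}
Start from the planar set $\{|y|\le2(1+|t|)\}$. To build a wall at $t_0$ with gates at a finite set $G$, remove
\[
\{(t,y):\ |t-t_0|<1/10,\ \dist(y,G)>1/5\}.
\]
Build walls at $t_0=-1$ and $t_0=1$, each with gates at $\pm1$. Build a third wall at $t_0=0$. Let $\Omega_1$ be the domain in which this wall has one gate, at $1/2$, and $\Omega_2$ the domain in which it has two, at $\pm1/2$.

The two domains are connected and agree outside a bounded set. Neither contains a straight line, because a line through the outer gates meets $t=0$ within $1/5$ of $\{0,\pm1\}$. Nevertheless, Theorem \ref{main} separates them.

\begin{itemize}
\item $\Omega_1$ is universal. An operator line in it would have $\|2Y(0)-1\|\le2/5$. The spectrum of $Y(-1)=2Y(0)-Y(1)$ would then lie within $3/5$ of $\{0,2\}$, and so would miss both gates at $t=-1$.
\item $\Omega_2$ is not universal. The pencil
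\[
Y(t)=\frac12\begin{pmatrix}\sqrt3\,t&1\\1&-\sqrt3\,t\end{pmatrix}
\]
traces the hyperbola $4y^2=1+3t^2$, which passes through all six gates. Its union $K$ with $\{t\ge2,\ |y|\le t\}$ has horizon $[-1,1]$, and $K_\eps\subset\Omega_2$ for small $\eps$.
\end{itemize}

\section{Boundary behavior of networks and operator lines}\label{boundary}
We first show that weights almost orthogonal to the horizon contribute only polynomials to an integrable network.

\begin{lemma}\label{improper}
Let $F=\sum_{j=1}^{l}f_j(\langle w_j,x\rangle)$ belong to $L^p(K_\eps)$, where the $f_j$ are continuous and the $w_j$ are pairwise non-parallel unit vectors. If $|\langle w_1,v\rangle|<\eps/4$ for some unit vector $v$ in the horizon of $K$, then $f_1$ is a polynomial.
\end{lemma}
\begin{IEEEproof}
Take $x_k\in K$ tending to infinity in the direction $\pm v$, and let $x_k'$ be the projection of $x_k$ on $w_1^\perp$. For large $k$ we have $|x_k-x_k'|\le\eps|x_k|/2$. Hence $|x_k'|\to\infty$, and $K_\eps$ contains the ball of radius $\eps|x_k|/2$ about $x_k'$. For each fixed $R$, the $L^p$ norm of $F$ on the ball of radius $R$ about $x_k'$ therefore tends to zero.

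Given $s\in\RR$, choose $e_j\perp w_j$ with $\langle w_1,e_j\rangle=s$ for $j\ge2$. Then
\[
\Delta_{e_2}\cdots\Delta_{e_l}F(x)=(\Delta_s^{l-1}f_1)(\langle w_1,x\rangle).
\]
On the balls of radius $R$, the norm of the left side tends to zero and the norm of the right side is independent of $k$. Thus $\Delta_s^{l-1}f_1=0$ for every $s$. A continuous function with this property is a polynomial.
\end{IEEEproof}

We record some consequences of the spectral theorem. For a commuting self-adjoint tuple $Y$, the joint spectrum is nonempty and consists of those $y$ for which $\sum_j(Y_j-y_j)^2$ is not invertible. In particular, operator lines are closed. For continuous $f$ we have $\|f(Y)\|=\max_{\spec Y}|f|$. By polynomial approximation, $Y\mapsto f(Y)$ is uniformly continuous on bounded sets of such tuples, with a modulus that does not depend on the Hilbert space.

For a pencil as in (\ref{opline}), $Y(t)/t\to B$ as $t\to\infty$. So the $B_j$ commute, and $\spec B$ is contained in the horizon of $\Lambda$. Fix a unit vector $u$ and define probability measures $\nu_t$ on $\spec Y(t)$ by
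\begin{equation}\label{nu}
\int f\,d\nu_t=\langle f(Y(t))u,u\rangle .
\end{equation}
The next lemma says that $\nu_t(dy)\,dt$ projects to a multiple of Lebesgue measure, just as length on a straight line does.

\begin{lemma}\label{projection}
Let $w=(w_0,w')\in\RR\times\RR^m$, and suppose that $M=w_0+\sum_jw_j'B_j$ is positive and invertible. Then the image of $\nu_t(dy)\,dt$ under $x\mapsto\langle w,x\rangle$ is $c\,ds$, where $c=\langle M^{-1}u,u\rangle$.
\end{lemma}
\begin{IEEEproof}
Let $\omega$ be the image measure and put $R=\sum_jw_j'A_j$. Fix $z$ with $\im z>0$. If $\im t\ge0$, the imaginary part of the operator $tM+R+z$ is at least $\im z$. Hence
\[
G(t)=\langle(tM+R+z)^{-1}u,u\rangle
\]
is holomorphic near the closed upper half-plane, and $G(t)=c/t+O(|t|^{-2})$ at infinity. Integration around large half-disks gives $\int_{-T}^TG\,dt\to-i\pi c$. Taking imaginary parts and using (\ref{nu}), we get
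\[
\int_{\RR}\frac{\im z}{|s+z|^2}\,d\omega(s)=\pi c .
\]
So $\omega$ and $c\,ds$ have the same Poisson integral, and they are equal.
\end{IEEEproof}

The constant $c$ does not involve $A$. Parallel operator lines thus have equal projections, and we can subtract them. Fix an integer $J>n+\kappa$. For real $\rho_0,\chi\in C_c^\infty(\RR^m)$ supported in the ball of radius $\eps/8$ about $0$, put $\rho=\partial_1^J\rho_0$ and
\begin{equation}\label{defh}
h(t,y)=\iint\rho(y-y'-tb)\,\chi(b)\,db\,\nu_t(dy').
\end{equation}

\begin{proposition}\label{ghost}
Let $K$ satisfy (\ref{cone}) and contain an operator line $\Lambda$. Suppose that $\spec B$ lies in a connected subset of the horizon of $K$. Then $h$ is continuous, is supported in $K_\eps$, belongs to $L^{p'}$, and satisfies
\[
\int Fh\,dx=0\quad\text{for all }F\in\mathcal S_n(\phi)\cap L^p(K_\eps).
\]
If $U$ is an open set that meets $\Lambda$, then $u,\rho_0,\chi$ can be chosen so that $h$ is not identically zero on $U$.
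\end{proposition}
\begin{IEEEproof}
Continuity follows from (\ref{nu}). The integrand in (\ref{defh}) vanishes unless $|y-y'|\le\eps(1+|t|)/8$, so $h$ is supported in $K_\eps$ and in a double cone. For $|t|\ge1$, integrating by parts $J$ times in $b_1$ produces a factor $t^{-J}$. Therefore
\begin{equation}\label{decay}
|h(x)|\le C_1(1+|x|)^{-J}.
\end{equation}
In particular $h\in L^{p'}$ and $(1+|x|)^\kappa h\in L^1$.

Call a unit weight $w$ \emph{good} if $|\langle w,v\rangle|\ge\eps/4$ for all unit vectors $v$ in the horizon. For good $w$, the function $w_0+\langle w',\beta\rangle$ has modulus at least $\eps/4$ on the horizon. By connectedness it has one sign on $\spec B$, and after replacing $w$ by $-w$ we may take it positive. Then
\[
M_b=w_0+\sum_jw_j'(B_j+b_j)\ge\eps/8\quad\text{for }|b|\le\eps/8 .
\]
The spectral measure of the pencil $(A+a)+t(B+b)$ is the translate of $\nu_t$ by $a+tb$. Applying Lemma \ref{projection} to these pencils gives, for $f\in C_c(\RR)$,
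\begin{align*}
&\int f(\langle w,x\rangle)h(x)\,dx\\
&\quad=\int f\,ds\cdot\int\rho(a)\,da\cdot\int\chi(b)\langle M_b^{-1}u,u\rangle\,db=0 .
\end{align*}
Fubini's theorem is justified by the same lemma with $|f|$ in place of $f$. By (\ref{decay}) and dominated convergence, the integral on the left also vanishes for every continuous $f$ that is $O(|s|^\kappa)$.

Now group the neurons of $F$ by the direction of their weights. Each group is a ridge function with a profile that is $O(|s|^\kappa)$. The groups with good weights are orthogonal to $h$. By Lemma \ref{improper}, the other groups are polynomials, and their degree is at most $\kappa<J$. They too are orthogonal to $h$, since $h(t,\cdot)$ is a $J$th derivative of a compactly supported function.

Finally, let $(t_0,y_0)\in\Lambda\cap U$. Choose $u$ in the spectral subspace of $Y(t_0)$ that belongs to a small ball about $y_0$. Choose $\rho_0\ne0$ and $\chi$ with small supports and with $\int\chi=1$. Then $h(t_0,\cdot)$ is supported in the slice of $U$. Its Fourier transform $\widehat{\nu_{t_0}}(\xi)\widehat\rho(\xi)\widehat\chi(t_0\xi)$ is a product of nonzero entire functions, so $h(t_0,\cdot)\neq0$.
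\end{IEEEproof}

\section{Universal approximation theorem in $L^p(K_\eps)$}\label{uat}
We now reverse the construction and recover an operator line from a function orthogonal to the networks. Set
\begin{equation}\label{cayley}
\zeta=\frac{t-i}{t+i},\qquad\eta_j=\frac{y_j}{t+i},
\end{equation}
and let $\mathcal A$ be the algebra of complex polynomials in $\zeta,\eta_1,\dots,\eta_m$. It is spanned by the functions $y^\gamma(t+i)^{-k-|\gamma|}$, where $k\ge0$ and $\gamma$ is a multi-index. We have
\begin{equation}\label{conj}
\overline\zeta=\zeta^{-1},\qquad\overline{\eta_j}=\zeta^{-1}\eta_j .
\end{equation}
The map $(\zeta,\eta)$ sends a double cone as in (\ref{cone}) homeomorphically onto a bounded subset of $\CC^n$, whose closure adds only points with $\zeta=1$. By (\ref{conj}) and the Stone--Weierstrass theorem, every $F\in C_c(\RR^n)$ is a uniform limit on the double cone of polynomials in $\zeta,\zeta^{-1},\eta$.

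\begin{lemma}\label{wold}
Let $\mu$ be a finite positive measure on a double cone. Let $\mathcal M$ be the closure of $\mathcal A$ in $L^2(\mu)$, and put $\mathcal W=\mathcal M\ominus\zeta\mathcal M$. There is a Borel set $E$ with $L^2(\mu|_E)\subset\mathcal M$ and the following property. If $\mathcal W=0$, then $\mu(E^c)=0$. If $\mathcal W\ne0$, then the support of $\mu|_{E^c}$ is an operator line.
\end{lemma}
\begin{IEEEproof}
Multiplication by $\zeta$ is unitary on $L^2(\mu)$ and maps $\mathcal M$ into itself. The union of the spaces $\zeta^{-k}\mathcal M$ is dense, by the remark before the lemma. Hence
\[
L^2(\mu)=\mathcal M_\infty\oplus\bigoplus_{k\in\ZZ}\zeta^k\mathcal W,\qquad
\mathcal M_\infty=\bigcap_{k\ge0}\zeta^k\mathcal M .
\]
The closed subspace $\mathcal M_\infty$ is invariant under $\zeta^{\pm1}$ and the $\eta_j$. It is then invariant under $C_c(\RR^n)$, and so under all bounded Borel functions. Thus it equals $L^2(\mu|_E)$ for some $E$, and the other summand is $L^2(\mu|_{E^c})$. This settles the case $\mathcal W=0$.

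Let $\mathcal W\neq0$ and $f\in\mathcal W$. Then $\eta_jf\in\mathcal M$, and for $f'\in\mathcal M$ the identities (\ref{conj}) give
\[
\langle\eta_jf,\zeta^2f'\rangle=\langle f,\zeta\eta_jf'\rangle=0 .
\]
So $\eta_jf\in\mathcal W\oplus\zeta\mathcal W$. Write $\eta_jf=D_jf+\zeta D_j'f$, with bounded operators $D_j,D_j'$ on $\mathcal W$. For $f'\in\mathcal W$,
\[
\langle D_j'f,f'\rangle=\langle\eta_jf,\zeta f'\rangle=\langle f,\eta_jf'\rangle=\langle f,D_jf'\rangle .
\]
Therefore $D_j'=D_j^*$. Define the self-adjoint pencils
\[
Y_j(t)=(t+i)D_j+(t-i)D_j^* .
\]

The powers of $\zeta(t)$ form an orthonormal basis for the measure $dt/(\pi(1+t^2))$. Sending $\zeta^kf$, for $f\in\mathcal W$, to the function $t\mapsto\zeta(t)^kf$ thus defines a unitary map
\[
L^2(\mu|_{E^c})\to L^2\Big(\RR,\frac{dt}{\pi(1+t^2)};\mathcal W\Big).
\]
It turns multiplication by $\eta_j$ into multiplication by $D_j+\zeta(t)D_j^*=Y_j(t)/(t+i)$. Since the $\eta_j$ commute, the $Y_j(t)$ commute for almost every $t$, and by continuity for every $t$. Let $\Lambda$ be their operator line.

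If $F$ is a polynomial in $\zeta,\zeta^{-1},\eta$, the unitary map turns multiplication by $F$ into multiplication by $F(t,Y(t))$. Uniform approximation on a double cone that contains $\Lambda$ and the support of $\mu$ extends this to $F\in C_c(\RR^n)$. The function $t\mapsto F(t,Y(t))$ is norm continuous. Hence $F$ vanishes on the support of $\mu|_{E^c}$ if and only if $F(t,Y(t))=0$ for all $t$, that is, if and only if $F$ vanishes on $\Lambda$. The two closed sets are therefore equal.
\end{IEEEproof}

\begin{theorem}\label{support}
Let $\lambda$ be a positive Borel measure on the double cone in (\ref{cone}), with $\int(1+|x|)^{-N}d\lambda<\infty$ for some integer $N\ge1$. Let $h\in L^{p'}(\lambda)$ be nonzero and orthogonal to $\mathcal S_n(\phi)\cap L^p(\lambda)$. Then the support of $h\lambda$ is an operator line.
\end{theorem}
\begin{IEEEproof}
By H\"older's inequality, $(1+|x|)^{-N}h\in L^1(\lambda)$. For $|a|<1/(2C)$ put $s=t+\langle a,y\rangle$. On the double cone we have $1+|t|\le2(1+|s|)$, and so
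\begin{equation}\label{proper}
1+|x|\le C_2(1+|s|).
\end{equation}
Consequently the networks $\psi((s-\theta)/\delta)$ belong to $L^p(\lambda)$ and are orthogonal to $h$. Multiply them by $f(\theta)/\delta$ with $f\in C_c(\RR)$, integrate in $\theta$, and let $\delta\to0$. The resulting functions tend to $f(s)$ and are $O((1+|s|)^{-N})$ uniformly for $\delta\le1$. This gives $\int f(s)h\,d\lambda=0$. By dominated convergence,
\[
\int(t+\langle a,y\rangle+i)^{-k}\,h\,d\lambda=0\qquad(k\ge N).
\]
By (\ref{proper}) we may differentiate in $a$ under the integral. At $a=0$ we find $\int y^\gamma(t+i)^{-k-|\gamma|}h\,d\lambda=0$ for all $\gamma$ and all $k\ge N$. In other words, the finite measure $(t+i)^{-N}h\lambda$ annihilates $\mathcal A$.

Write this measure as $\overline v\mu$ with $\mu\ge0$ and $|v|=1$, and apply Lemma \ref{wold}. The function $v$ is orthogonal to $\mathcal M$, and $\mathcal M\supset L^2(\mu|_E)$. Hence $\mu(E)=0$. Since $\mu\ne0$, we have $\mathcal W\ne0$, and the support of $\mu$ is an operator line.
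\end{IEEEproof}

To pass from $K_\eps$ to $K$ we need a compactness property.

\begin{lemma}\label{compact}
Let $K$ satisfy (\ref{cone}). Let $\Lambda_k\subset K_{\eps_k}$ be operator lines, where $\eps_k\to0$. If $x_k\in\Lambda_k$ and $x_k\to x_0$, then $K$ contains an operator line through $x_0$.
\end{lemma}
\begin{IEEEproof}
After discarding finitely many terms, the $\Lambda_k$ lie in one double cone. Their slices at $t=0$ and $t=1$ show that the coefficients of the pencils $Y^{(k)}$ are uniformly bounded. Consider the $C^*$-algebra of bounded sequences of operators on the corresponding Hilbert spaces, modulo the sequences that tend to zero in norm. Represent it faithfully and unitally on a Hilbert space. The sequence $(Y^{(k)})$ defines there a commuting self-adjoint pencil $Y$, and for continuous $f$,
\[
\|f(Y(t))\|=\limsup_k\|f(Y^{(k)}(t))\| .
\]

If $(t,y)\notin K$, then a neighborhood of this point misses $K_{\eps_k}$ for large $k$. Taking for $f$ a small bump at $y$ shows that $y\notin\spec Y(t)$. So the operator line of $Y$ lies in $K$.

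Write $x_k=(t_k,y_k)$. We have $\|f(Y^{(k)}(t_k))\|\ge|f(y_k)|$, and replacing $t_k$ by $t_0$ changes the left side by $o(1)$. Hence $\|f(Y(t_0))\|\ge|f(y_0)|$ for every continuous $f$, which means that $y_0\in\spec Y(t_0)$.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $K\subset\RR^n$ be closed and unbounded. If $K$ has no proper weight, then $\mathcal S_n(\phi)\cap L^p(K_\eps)=\{0\}$ for every $\eps$.

If $K$ satisfies (\ref{cone}) and has a connected horizon, then the following are equivalent:
\begin{itemize}
\item[(a)] $K$ is stably universal;
\item[(b)] $K$ contains no operator line;
\item[(c)] there is $P\in\mathcal A$ with $\re(\zeta P)\ge1$ on $K$.
\end{itemize}
In this case there is also a local statement. A point $x_0\in K$ lies on no operator line in $K$ if and only if, for some $\eps$ and some neighborhood $U$ of $x_0$, every function in $L^p(K_\eps)$ that vanishes outside $U$ is a limit of networks in $L^p(K_\eps)$.

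The implications (c)$\Leftrightarrow$(b)$\Rightarrow$(a) do not require a connected horizon.
\end{theorem}
\begin{IEEEproof}
If no weight is proper, Lemma \ref{improper} shows that a network $F\in L^p(K_\eps)$ is a polynomial. If $F\ne0$, some iterated difference of $F$ is a nonzero constant. This is impossible, because the norms of $F$ on the balls in the proof of that lemma tend to zero.

(a)$\Rightarrow$(b). If $K$ contains an operator line, then for every $\eps$ Proposition \ref{ghost} provides a nonzero continuous functional on $L^p(K_\eps)$ that vanishes on the networks.

(b)$\Rightarrow$(a). Suppose that no $K_{1/k}$ is universal. For large $k$, the Hahn--Banach theorem and Theorem \ref{support} give operator lines $\Lambda_k\subset K_{1/k}$. Choose $x_k\in\Lambda_k$ with $t=0$. These points are bounded, so Lemma \ref{compact} applies to a subsequence and contradicts (b).

(c)$\Rightarrow$(b). Suppose that $K$ contains the operator line of $Y$. Each $Y_j(t)/(t+i)$ is an affine function of $\zeta(t)$. Hence $\langle(\zeta P)(t,Y(t))u,u\rangle$ is a polynomial in $\zeta(t)$ without constant term, and its mean over the unit circle is zero. By (c) its real part is at least $1$, a contradiction.

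(b)$\Rightarrow$(c). Let $X$ be the compact closure of the image of $K$ under $(\zeta,\eta)$. If (c) fails, the real subspace $\re(\zeta\mathcal A)$ contains no strictly positive function on $X$. By the Hahn--Banach theorem, some probability measure $\mu$ on $X$ annihilates $\zeta\mathcal A$. Since $\int\zeta^kd\mu=0$ for $k\ge1$, the variable $\zeta$ is uniformly distributed on the circle. So $\mu$ gives no mass to $\{\zeta=1\}$ and can be viewed as a measure on $K$. In Lemma \ref{wold} we now have $1\in\mathcal W$. Thus $K$ contains an operator line.

It remains to prove the local statement. If $x_0$ lies on an operator line in $K$, then for every $\eps$ and $U$ the function $h$ of Proposition \ref{ghost} can be taken nonzero on $U$. The restriction of $h$ to $U$ is then not a limit of networks. Conversely, suppose that approximation fails for all $\eps$ and $U$. For each large $k$, the Hahn--Banach theorem gives a function in $L^{p'}(K_{1/k})$ that is orthogonal to the networks and whose support comes within $1/k$ of $x_0$. Theorem \ref{support} and Lemma \ref{compact} yield an operator line in $K$ through $x_0$.
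\end{IEEEproof}

Conditions (b) and (c) involve neither $p$ nor $\phi$. By (c), stable universality can always be certified by a single polynomial inequality. Condition (c) is also equivalent to polynomial convexity of $X$. Indeed, it gives $\sup_X|1-\delta\zeta P|<1$ for small $\delta>0$, so $\zeta$ is invertible in the uniform closure of $\mathcal A$, and this closure is $C(X)$ by (\ref{conj}). The converse is the Oka--Weil theorem applied to $1/\zeta$.

Connectedness was used only to fix the sign of $w_0+\langle w',\beta\rangle$ in Proposition \ref{ghost}. The equivalence therefore holds for \emph{every} $K$ satisfying (\ref{cone}) if one admits only the weights for which this function has constant sign on the horizon.

We next deduce conditions that can be read off from the shape of the domain.

\begin{corollary}\label{gap}
If $K$ misses a hyperplane whose normal is a proper weight, then $K$ is stably universal. This applies to every closed convex cone that contains no line, and in particular to the light cones asked about in \cite{WQ}.
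\end{corollary}
\begin{IEEEproof}
An operator line meets every hyperplane $\{t=c\}$. For a cone, take $w$ in the interior of the dual cone and $c=-1$.
\end{IEEEproof}

\begin{corollary}\label{lines}
Let $K$ satisfy (\ref{cone}). Suppose that all slices $\{y:(t,y)\in K\}$ are convex, or that $n=2$ and every component of $\RR^2\setminus K$ meets $\{|y|>C(1+|t|)\}$. Then $K$ is stably universal if and only if it contains no straight line.
\end{corollary}
\begin{IEEEproof}
For a straight line, $\spec B$ is one point, so Proposition \ref{ghost} applies whatever the horizon. Conversely, if $K$ is not stably universal, it contains an operator line. The function $\ell(t)=\int y\,d\nu_t=\langle Y(t)u,u\rangle$ is affine, and $\ell(t)$ lies in the convex hull of $\spec Y(t)$. This settles the first case. In the second case, $K$ contains the graphs of the continuous functions $\max\spec Y(t)$ and $\min\spec Y(t)$. No component of the complement can lie between these graphs. So $K$ contains the region between them, and with it the graph of $\ell$.
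\end{IEEEproof}

On compact sets, density of networks is usually deduced from density of sums of arbitrary ridge functions \cite{LLPS}. The next result, together with the domain $\Omega_2$ of Section \ref{example}, shows that the two properties differ on unbounded domains.

\begin{proposition}
If $K$ satisfies (\ref{cone}), then the finite sums of smooth ridge functions that belong to $L^p(K)$ are dense in $L^p(K)$.
\end{proposition}
\begin{IEEEproof}
Since $K\cap\{|t|\le T\}$ is bounded, the functions $y^\gamma\chi(t)$ with $\chi\in C_c^\infty(\RR)$ span a dense subspace. Choose $f$ with $f^{(|\gamma|)}=\chi$. Take the difference quotient of $a\mapsto f(t+\langle a,y\rangle)$ at $a=0$, of order $\gamma$ and step $\delta$. It is a finite sum of ridge functions. It also equals $y^\gamma$ times an average of $\chi(t+\langle a,y\rangle)$ over $|a|\le\delta|\gamma|$. By (\ref{proper}), for small $\delta$ it vanishes on $K$ outside a fixed bounded set, and it tends uniformly on $K$ to $y^\gamma\chi(t)$.
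\end{IEEEproof}

Finally we return to option pricing. Let $g(s,\tau)$ be the Black--Scholes time value of a call divided by its strike, where $s$ is the moneyness and $\tau$ the time to maturity. Let $r$, $q\ge0$ and $\sigma>0$ be the interest rate, dividend yield and volatility. Extend $g$ by zero outside $(0,\infty)\times[0,1]$. It is shown in \cite{QW} that $g$ is bounded and is $O(s^{-2})$ uniformly in $\tau$.

\begin{corollary}
For $K=[0,\infty)\times[0,1]$ and small $\eps$, the time value $g$ is a limit of networks in $L^p(K_\eps)$. For $K=\RR\times[0,1]$, it is not such a limit for any $\eps$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Corollary \ref{gap}. For the second, put $z=se^{(r-q)\tau}$. By put--call parity,
\[
g(s,\tau)=e^{-r\tau}\big(\mathbb E(1-zZ)^+-(1-z)^+\big)\qquad(s>0),
\]
where $Z$ is lognormal with $\mathbb EZ=1$ and $\mathbb EZ^{-1}=e^{\sigma^2\tau}$. Hence
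\begin{equation}\label{mass}
\int g(s,\tau)\,ds=\tfrac12e^{(q-2r)\tau}\big(e^{\sigma^2\tau}-1\big).
\end{equation}
If $g$ were a limit of networks, Proposition \ref{ghost} for the line $\tau=1/2$ would give
\[
\iiint\rho_0^{(J)}(a)\chi(b)\,g(s,\tfrac12+a+bs)\,ds\,da\,db=0
\]
for all admissible $\rho_0$ and $\chi$. Let $\chi$ concentrate at $0$. By dominated convergence, the $J$th derivative of (\ref{mass}) would vanish near $\tau=1/2$. This is false, since (\ref{mass}) is a difference of two distinct exponentials.
\end{IEEEproof}

\section{Obstructions of every dimension}\label{dimension}
One might hope to replace operator lines in Theorem \ref{main} by lines and hyperbolas, or at least by the algebraic curves that come from matrices. This is not possible, even in the plane. By a polygonal set we mean a finite union of closed convex polygons, which may be unbounded.

\begin{theorem}\label{hierarchy}
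For every $k\in\{1,2,\dots,\infty\}$ there is a polygonal set $\Omega\subset\RR^2$ that satisfies (\ref{cone}), has a connected horizon, is not universal, and contains an operator line of dimension $k$ but none of smaller dimension.
\end{theorem}
\begin{IEEEproof}
We use one construction for all $k$. Let $\Lambda$ be the operator line of $Y(t)=A+tB$, and let $T\ge1$ and $\alpha>0$. Cover $\Lambda\cap\{|t|\le3T\}$ by the interiors of finitely many closed rectangles contained in the open set
\[
\{(t,y):\ \dist(y,\spec Y(t))<\alpha\}.
\]
Let $\Omega$ be the union of these rectangles with
\[
\{|t|\ge3T,\ |y|\le(\|A\|+\|B\|+1)|t|\}.
\]
The set $K=\Lambda\cup\{t\ge4T,\ |y|\le\|B\|t\}$ has a connected horizon, and $K_\eps\subset\Omega$ for small $\eps$. By Theorem \ref{main}, $\Omega$ is not universal. If the operator line of $Y'(t)=A'+tB'$ lies in $\Omega$, then
\begin{equation}\label{near}
\spec Y'(t)\subset\spec Y(t)+(-\alpha,\alpha)\qquad(|t|\le2T).
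\end{equation}
It remains to choose $Y$ of dimension $k$, and then $T$ and $\alpha$, so that no pencil of smaller dimension satisfies (\ref{near}).

\emph{Finite $k$.} Let $T=1$, let $B=\operatorname{diag}(1,\dots,k)$, and let all entries of $A$ be $1$. Then
\[
Q:=\det(y-Y(t))=\Pi-\partial_y\Pi,\qquad\Pi=\prod_{j=1}^k(y-jt).
\]
As a sum of two coprime forms of consecutive degrees, $Q$ is irreducible over $\CC$. Suppose that pencils of dimension less than $k$ satisfy (\ref{near}) for arbitrarily small $\alpha$. Their coefficients are bounded, so a limit $Y'$ has $\spec Y'(t)\subset\spec Y(t)$ for $|t|\le2$. The nonzero polynomial $\det(y-Y'(t))$ has degree less than $k$ and infinitely many zeros in common with $Q$. This contradicts B\'ezout's theorem.

\emph{Infinite $k$.} On $\ell^2$ let $S_1e_j=e_{2j-1}$ and $S_2e_j=e_{2j}$ for $j\ge1$. Then
\begin{equation}\label{cuntz}
S_1S_1^*+S_2S_2^*=1,\qquad S_1^*S_1+S_2^*S_2=2 .
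\end{equation}
No matrices satisfy these two identities, as the trace shows. We build this difference into the shape of $\Lambda$. Put $\delta=1/50$, and define a $3\times3$ operator matrix $V$ by
\[
V_{jj}=j,\qquad V_{jl}=\delta\sqrt{j+l}\;S_{l-j}\quad(l\ne j),
\]
where $l-j$ is read modulo $3$. With $D=\operatorname{diag}(1,2,3)$, set
\[
A=\begin{pmatrix}0&V\\V^*&0\end{pmatrix},\qquad B=\begin{pmatrix}D&0\\0&-D\end{pmatrix}.
\]
The eigenvalues of $B$ are $\beta\in\{\pm1,\pm2,\pm3\}$. Let $P_\beta$ be its eigenprojections. Since $\|V-D\|\le2\sqrt5\,\delta<1/10$, the spectrum of $Y(t)$ lies within $1/10$ of the six points $\beta\sqrt{1+t^2}$.

We need a finer estimate for large $|t|$. Put $s=1/t$. Every $z\in\spec(B+sA)$ satisfies $|z-\beta|\le|s|\|A\|$ for some $\beta$. For small $s$, the compression of $B+sA-z$ to the range of $1-P_\beta$ is invertible. Since $P_\beta AP_\beta=0$, its Schur complement on the range of $P_\beta$ is
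\[
\beta-z+s^2\sum_{\beta'\ne\beta}\frac{P_\beta AP_{\beta'}AP_\beta}{\beta-\beta'}+O(|s|^3).
\]
By (\ref{cuntz}) the sum is a scalar $c_\beta$. For $j=1,2,3$,
\begin{align*}
c_j&=\sum_l\frac{V_{jl}V_{jl}^*}{j+l}=\frac j2+\delta^2,\\
c_{-j}&=-\sum_l\frac{V_{lj}^*V_{lj}}{j+l}=-\frac j2-2\delta^2 .
\end{align*}
The Schur complement is not invertible, so $z=\beta+c_\beta s^2+O(|s|^3)$. Thus every point of $\spec Y(t)$ has the form
\begin{equation}\label{asym}
\beta t+c_\beta/t+O(t^{-2}),\qquad\text{with }c_\beta+c_{-\beta}=-\delta^2 .
\end{equation}

Take $T\ge10$ large and $\alpha=T^{-2}$. Suppose that a matrix pencil $Y'$ satisfies (\ref{near}). For $|t|\le2T$ its eigenvalues lie in six disjoint bands, within $1/5$ of the points $\beta\sqrt{1+t^2}$. By continuity, the number $k_\beta$ of eigenvalues in each band is independent of $t$. The matrices $Y'(T)$ and $-Y'(-T)$ differ by $2A'$, whose norm is less than $7$, while the gaps between the bands at $t=\pm T$ exceed $9$. Weyl's inequality for eigenvalues gives $k_\beta=k_{-\beta}$.

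Let $\ell(t)$ be the mean of the eigenvalues of $Y'(t)$. Pair the bands $\beta$ and $-\beta$. By (\ref{near}) and (\ref{asym}),
\[
\ell(t)=-\frac{\delta^2}{2t}+O(T^{-2})\qquad\text{for }t=-T,\ T,\ 2T,
\]
with a constant independent of $Y'$ and $T$. But $\ell$ is the normalized trace of $A'+tB'$, so it is affine. Therefore
\[
0=2\ell(2T)-3\ell(T)+\ell(-T)=\frac{3\delta^2}{2T}+O(T^{-2}),
\]
which is false when $T$ is large.
\end{IEEEproof}

\section{Conclusion}
We have identified the geometric obstruction to universal approximation by shallow networks on a wide class of unbounded domains. The results are these:
\begin{itemize}
\item In a double cone, the support of every nonzero function orthogonal to the networks is an operator line.
\item A closed set with connected horizon is stably universal exactly when it has a proper weight and contains no operator line. When it has a proper weight, approximation fails precisely at the points of its operator lines.
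\item For sets with convex slices, and for planar sets as in Corollary \ref{lines}, it is enough to look for straight lines.
\item In general, operator lines of every dimension are needed, and infinite dimension occurs on a polygonal domain in the plane.
\end{itemize}
Two questions remain open. One is to describe the domains that, like the strip of \cite{QW}, are universal but lose this property under every widening. The other is to treat disconnected horizons with unrestricted weights. There Theorem \ref{support} forces an obstruction to be an operator line for all proper weights at once, and we do not know whether every such set is an obstruction.

\end{document}
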